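# The synaptic cost of tolerating noisy inputs: an exact staircase law for random associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly connected neurons allow a simple readout to attach arbitrary responses to patterns of activity. A useful circuit must also respond correctly when those patterns are perturbed. We determine what this costs. Consider $P$ independent random patterns of $N$ binary neurons, each with one random binary target, and cues in which every neuron is flipped with probability $r$. Fix $r$, the tolerated error $\varepsilon$ and an integer $k$, and let $N\to\infty$ with $N^{k-1}+\log N\ll P\ll N^k$. We compute the exact limiting amount of information per association that a circuit must store, whatever its architecture or learning rule. Up to factors depending only on $\varepsilon$, it equals $(1-2r)^{-2k}$. The cost is therefore constant between successive powers of $N$ and rises across each of them. The same law bounds the number of neurons in any task-independent hidden layer with bounded activities and a noisy linear readout. Randomly connected threshold neurons attain that bound, at all but finitely many coding levels, up to a factor independent of $r$, $N$ and $P$.

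**Keywords:** mixed selectivity, random connectivity, basins of attraction, storage capacity, noise stability

## INTRODUCTION

A neural circuit that follows a rule has to distinguish many situations, and it has to ignore the differences between repetitions of the same situation. Neurons with nonlinear mixed selectivity help with the first requirement. Their nonlinearity also amplifies perturbations, which works against the second.

Rigotti et al. (2010) studied this conflict in a network in which mental states are attractors and events induce transitions between them. They obtained mixed selectivity from randomly connected neurons (RCNs). In their simulations the number of neurons grew linearly with the number of states and transitions at each basin size tested, and grew steeply with the size of the basins. They also argued that random wiring needs few more neurons than careful design.

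These observations raise two questions. What is the price of tolerating a given level of perturbation? And how much of that price is due to randomness, so that a better circuit could avoid it?

We answer both for the elementary operation of such a network: one neuron must give the correct response to a randomly perturbed version of one of many random patterns. We find that the price depends on the load in an unexpected way. It rises in steps, one for each power of the number of input neurons. The steps are a property of the problem, and no choice of depth, nonlinearity or learning rule removes them. We compute their exact heights, and we show that RCNs follow the same law.

## RESULTS

### Responding to perturbed patterns: the general framework

A *task* consists of $P$ patterns $\xi^\mu\in\{\pm1\}^N$ and $P$ targets $y^\mu\in\{\pm1\}$, all independent and uniform. For example, $\xi^\mu$ may be a mental state and $y^\mu$ the activity that one neuron must adopt when an event occurs in that state.

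A *cue* $x$ is produced by choosing $\mu$ uniformly and flipping each entry of $\xi^\mu$ independently with probability $r\in(0,1/2)$. Its mean overlap with the pattern is
$$\rho=1-2r.$$

A *memory* is any procedure, possibly random, that turns the task into a function $F:\{\pm1\}^N\to[-1,1]$. The value $F(x)$ is the mean of the circuit's binary response to $x$. The *error* is the probability, over the task, the procedure and the cue, that the response differs from $y^\mu$.

The *stored information* $B$ is the mutual information between $F$ and the task. Logarithms are natural. If the plastic parameters of the circuit have $n$ possible configurations, then $B\le\log n$. The fixed part of the circuit is free of charge and can be arbitrarily large.

In all statements $N\to\infty$, while $r$, the integer $k\ge1$ and the error level $\varepsilon\in(0,1/2)$ stay fixed. We write $\Phi$ for the standard normal distribution function, $q=\Phi^{-1}(1-\varepsilon)$, and $h$ for the binary entropy.

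### The cost of noise tolerance rises in steps

For $0<\lambda<1$ and a standard normal variable $Z$, define
$$u_\lambda(z)=2\Phi\!\left(\frac{\lambda z}{\sqrt{1-\lambda^2}}\right)-1,\qquad \Lambda_\lambda(\beta)=\log \mathbb E\,e^{\beta u_\lambda(Z)},$$
$$R(\lambda,\varepsilon)=\sup_{\beta\ge0}\ \big[\beta(1-2\varepsilon)-\Lambda_\lambda(\beta)\big].\tag{1}$$

**Theorem 1.**

(a) *If $P/(N^{k-1}+\log N)\to\infty$, every memory with error at most $\varepsilon+o(1)$ satisfies*
$$\liminf B/P\ \ge\ R(\rho^k,\varepsilon).$$

(b) *If $P\to\infty$ and $P/N^k\to0$, there is a memory with $\lceil e^{P R(\rho^k,\varepsilon)}\rceil$ configurations and error at most $\varepsilon+o(1)$.*

Thus $R(\rho^k,\varepsilon)$ is the exact cost per association throughout the range $N^{k-1}+\log N\ll P\ll N^k$. In the Appendix we also prove
$$\max\left\{\frac{\log2-h(\varepsilon)}{\lambda^2},\ \ \frac{q^2}{2\lambda^2}-\frac{q^2}{2}-\log 2\right\}\le R(\lambda,\varepsilon)\le\frac{q^2}{2\lambda^2},\tag{2}$$
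$$R(\rho^{k+1},\varepsilon)\ \ge\ \rho^{-2}R(\rho^{k},\varepsilon).\tag{3}$$
Each step therefore multiplies the cost by at least $(1-2r)^{-2}$. If $P$ grows faster than every power of $N$, no memory of size proportional to $P$ suffices, however small the fixed noise level $r$ is.

For illustration, take $r=0.2$ and $\varepsilon=0.005$. Without input noise the cost would be $\log 2-h(\varepsilon)\approx0.66$ nats. Equation 2 gives the following ranges.

| Load | Nats per association |
|---|---|
| $\log N\ll P\ll N$ | 5.2 to 9.3 |
| $N\ll P\ll N^2$ | 21.5 to 25.6 |
| $N^2\ll P\ll N^3$ | 67.0 to 71.2 |

### Why robust features cannot carry the associations

The proof of part (a) rests on a structural fact. After averaging over the noise, any response function can be approximated by a function of a bounded number of features. Each feature is either a single input or a polynomial that behaves like a Gaussian variable. A feature of degree $d$ has correlation $\rho^d$ between a pattern and its cue.

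Features of degree below $k$ are the more robust ones, but they have only $O(N^{k-1})$ adjustable coefficients. When $P$ is much larger than this, they cannot be correlated with the targets. The associations must then be carried by features of degree at least $k$, which pass on at most a fraction $\rho^{2k}$ of the information stored in them. A Gaussian isoperimetric inequality shows that the best use of these features is to take the sign of a single one. This gives Eq. 1.

### Sharing synapses among events does not remove the steps

In a context-dependent task the same state calls for different responses to different events. Suppose that each pattern has $L$ independent uniform targets, one for each of $L$ events or output neurons. Now $F$ takes values in $[-1,1]^L$, and the error is averaged over its components. All plastic parameters may be shared.

**Theorem 2.** *Let $L$ be fixed and $P/(N^{k-1}+\log N)\to\infty$. Every memory with error at most $\varepsilon+o(1)$ satisfies*
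$$\liminf \frac{B}{LP}\ \ge\ \frac{\log 2-h(\varepsilon)}{\rho^{2k}}.$$

When also $P\ll N^k$, using $L$ separate memories matches this bound up to a factor that depends only on $\varepsilon$.

### A lower bound for every pre-existing hidden layer

We next count neurons. Let $\phi:\{\pm1\}^N\to[-1,1]^M$ describe $M$ hidden neurons. Their response functions are arbitrary, but they are chosen independently of the task. The readout has real weights $w\ne0$, which may depend on the task in any way, and its response is
$$\operatorname{sign}\big(w\cdot\phi(x)+\gamma\|w\|\,\zeta\big),\tag{4}$$
where $\zeta$ is standard normal. This is the effect of adding independent Gaussian noise of standard deviation $\gamma$ to each hidden neuron. A threshold is treated as the weight of a constant hidden neuron.

**Theorem 3.** *Let $\gamma>0$ be fixed and $P/(N^{k-1}+\log N)\to\infty$. If the readout in Eq. 4 has error at most $\varepsilon+o(1)$, then*
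$$\liminf\frac MP\ \ge\ \frac{2R(\rho^k,\varepsilon)}{\log(1+\gamma^{-2})}.$$

### Randomly connected neurons follow the same law

An RCN has activity $\phi_i(x)=\operatorname{sign}(J_i\cdot x/\sqrt N-\theta)$, where the $J_i$ are independent standard Gaussian vectors. Its coding level is $f=\Phi(-\theta)$. Let $b_j$ be the coefficients of $\operatorname{sign}(z-\theta)$ in the orthonormal Hermite basis. For $j\ge1$ they are $b_j=2\Phi'(\theta)\mathrm{He}_{j-1}(\theta)/\sqrt{j!}$. Put
$$c(t)=\sum_{j\ge k}b_j^2t^j,\qquad v=c(1).$$
We use a Hebbian readout from which a small, task-independent subspace has been removed (see Methods).

**Theorem 4.** *Fix $\theta$, $\gamma\ge0$ and $\alpha>0$. Suppose that $P/N^{k-1}\to\infty$, $P/N^k\to0$ and $M/P\to\alpha$. With the weights of Eq. 6, the error of the readout in Eq. 4 converges to*
$$\Phi\!\left(-\frac{c(\rho)\sqrt\alpha}{\sqrt{v(v+\gamma^2)}}\right).$$

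The coefficient $b_k$ vanishes at only $k-1$ values of $\theta$. At every other threshold, error $\varepsilon$ is reached with
$$\alpha=\frac{q^2\,v(v+\gamma^2)}{c(\rho)^2}\ \le\ \frac{q^2\,v(v+\gamma^2)}{b_k^4}\,(1-2r)^{-2k}\tag{5}$$
RCNs per association. For $\gamma>0$, Eq. 2 shows that this exceeds the lower bound of Theorem 3 by at most a factor depending on $k$, $\theta$, $\gamma$ and $\varepsilon$. That factor stays bounded as $r\to1/2$, where the cost itself diverges.

## DISCUSSION

The number of RCNs needed by a noisy readout is indeed linear in the number of random associations, as long as the load stays between two successive powers of $N$. The simulations of Rigotti et al. (2010) enlarged the recurrent network together with the task, so they did not cross the later steps. On step $k$ the slope is of order $(1-2r)^{-2k}$, which is at least $e^{4kr}$. This growth cannot be blamed on random wiring, because every pre-existing layer is subject to it.

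### Other analyses of random expansions

Random expansions go back to Marr (1969), Albus (1971) and Kanerva (1988). The capacity of a linear readout was computed by Cover (1965) and, with a margin, by Gardner (1988). Becchetti et al. (2026) bound the width at which a random layer interpolates separated inputs.

Barak et al. (2013), Babadi and Sompolinsky (2014) and Litwin-Kumar et al. (2017) analyzed the conflict between discrimination and noise tolerance for particular layers and readouts. Theorem 4 is a signal-to-noise calculation in that tradition. Theorems 1 and 3 supply the optimum against which such circuits can be measured.

Steps at powers of the dimension are known in the regression error of random features and kernels (Ghorbani et al., 2021). Powers of $N$ also govern networks with higher-order interactions (Krotov and Hopfield, 2016). In those settings the degree enters through the chosen model. In Theorem 1 no model is chosen.

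### Other limits on memory

Strong data-processing inequalities (Ahlswede and Gács, 1976) account for a factor $\rho^{-2}$, which does not depend on the load. Related bounds concern memorization in learning (Brown et al., 2021; Feldman et al., 2025) and distance-sensitive filters (Goswami et al., 2017). To our knowledge, neither the higher powers $\rho^{-2k}$ nor the exact cost in Eq. 1 had been established for unrestricted memories.

The proof borrows several ideas. Decompositions of polynomials into nearly Gaussian pieces are due to De and Servedio (2014), with a related theorem by Kane (2017). Our version uses an energy argument of the kind described by Tao (2007). The passage from the cube to Borell's inequality follows Mossel et al. (2010), and the combination of a second moment with concentration follows Frieze (1990). The new step is Proposition 1 of the Appendix. It removes all the low-degree features at a vanishing cost per association and gives a sharp bound on what remains.

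### How sparse should the random layer be?

For the prescription of Theorem 4, the answer depends on the step. At $f=1/2$ all even coefficients vanish. For even $k$, dense coding therefore needs order $\rho^{-2(k+1)}$ neurons per association, and it loses by an unbounded factor as $r\to1/2$.

For $\gamma=0$ and $r\to1/2$, the best threshold maximizes $b_k^2/v$. Numerical evaluation gives $f=0.5$ for $k=1$, $f\approx0.1$ for $k=2$ and $f\approx0.02$ for $k=3$. The first two agree with the optima reported, in different settings, by Rigotti et al. (2010) and Barak et al. (2013). We have not proved that these coding levels are best for every readout rule.

### What the results do not cover

The patterns are independent and the perturbations are random. The lower bounds use compactness and give no rate of convergence. When $P$ is proportional to $N^k$, Theorem 1 only places the cost between the two adjacent steps. Theorem 3 requires a noisy readout, and it leaves open the case of noiseless neurons with weights of unlimited precision.

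Theorem 1 allows any amount of recurrent processing, but it counts all the information behind one response. In an attractor network whose neurons each have their own plastic synapses, Theorem 3 therefore constrains a single update. It does not bound the basins obtained when a growing number of neurons cooperate over many updates.

### Conclusion

For random associations, tolerance to input noise has a price that no architecture avoids, and that price rises at every power of the number of inputs. Among pre-existing layers with a noisy readout, randomly connected neurons at a suitable coding level pay it up to a factor independent of the input noise.

## METHODS: DETAILS OF THE MODEL

### Polynomials and noise

Every function on $\{\pm1\}^N$ can be written as $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Norms and inner products of functions refer to the uniform measure, and $\|g\|$ is the $L^2$ norm. The average over cues is
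$$T_\rho g(\xi)=\mathbb E[g(x)\mid\xi]=\sum_S\rho^{|S|}\hat g(S)\chi_S(\xi).$$
A memory with $L$ targets has error $(1-\mathbb E\,m(F))/2$, where
$$m(F)=\frac1{LP}\sum_\mu y^\mu\cdot T_\rho F(\xi^\mu).$$
We use hypercontractivity: $\|g\|_p\le(p-1)^{d/2}\|g\|$ when $p\ge2$ and $g$ has degree at most $d$ (O'Donnell, 2014).

The Gaussian counterpart of $T_\rho$ is $U_\lambda G(z)=\mathbb E\,G(\lambda z+\sqrt{1-\lambda^2}\,Z)$. It satisfies $U_\lambda U_{\lambda'}=U_{\lambda\lambda'}$, and $u_\lambda=U_\lambda\operatorname{sign}$.

### The prescription for the readout weights

Let $D=O(N^{k-1})$ be the number of sets $S$ with $|S|<k$. For each of them, $\hat\phi(S)$ is a vector in $\mathbb R^M$. Let $\Pi$ project onto the orthogonal complement of these vectors. It depends only on the random connections. The weights in Theorem 4 are
$$w=\Pi\sum_\mu y^\mu\phi(\xi^\mu).\tag{6}$$
For $k=1$, the projection just removes the direction of mean activity.

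## APPENDIX

### A Gaussian inequality

We use two known results. Expectations in this section are under standard Gaussian measure.

*Exponential hypercontractivity* (Bakry and Émery, 1985). For bounded $G:\mathbb R^n\to\mathbb R$,
$$\log\mathbb E\,e^{U_\lambda G}\le\lambda^{-2}\log\mathbb E\,e^{\lambda^2G}.\tag{7}$$

*Borell's inequality* (Borell, 1985). Let $G:\mathbb R^n\to[-1,1]$, and let $G^*(z)=\operatorname{sign}(z_1-t)$ have the same mean. Then $\mathbb E\,\Psi(U_\lambda G)\le\mathbb E\,\Psi(U_\lambda G^*)$ for every increasing convex $\Psi$.

**Lemma 1.** *Let $G:\mathbb R^n\to[-1,1]^L$, let $\beta\ge0$, and let $y$ be uniform in $\{\pm1\}^L$. Then*
$$\mathbb E_y\log\mathbb E\,e^{\beta y\cdot U_\lambda G}\le L\lambda^{-2}\log\cosh(\lambda^2\beta).$$
*For $L=1$, the left side is at most $\Lambda_\lambda(\beta)$.*

*Proof.* For the first bound, apply Eq. 7, move $\mathbb E_y$ inside the logarithm by Jensen's inequality, and use $\mathbb E_ye^{\lambda^2\beta y\cdot G}\le\cosh^L(\lambda^2\beta)$.

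For the second, put $V=\beta u_\lambda$. This function is odd, and $V'$ is even, nonnegative and nonincreasing on $[0,\infty)$. Borell's inequality, applied to $G$ and to $-G$, gives an $s\in[-\infty,\infty]$ with $\mathbb E\,e^{\pm\beta U_\lambda G}\le\mathbb E\,e^{V(Z\pm s)}$. It remains to show that the product of these two bounds is largest at $s=0$.

Write two independent standard normals as $X+Y$ and $X-Y$, where $X,Y$ are independent centered normals. Since $V$ is odd and $X$ is symmetric, the product equals
$$\mathbb E\,e^{V(Y+s+X)-V(Y+s-X)}=\mathbb E\cosh\left(\int_{Y+s-|X|}^{Y+s+|X|}V'\right).$$
For fixed $X$, the hyperbolic cosine is an even function of $Y+s$ that is nonincreasing in $|Y+s|$. Its upper level sets are centered intervals, and the probability that $Y+s$ lies in such an interval is largest at $s=0$. ∎

*Proof of Eqs. 2 and 3.* Equation 7 gives $\Lambda_\lambda(\beta)\le\lambda^{-2}\log\cosh(\lambda^2\beta)$. The first lower bound in Eq. 2 follows from the identity
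$$\sup_{\beta\ge0}\,[\beta(1-2\varepsilon)-\log\cosh\beta]=\log2-h(\varepsilon).\tag{8}$$
Since $u_{\rho\lambda}=U_\rho u_\lambda$, Eq. 7 also gives $\Lambda_{\rho\lambda}(\beta)\le\rho^{-2}\Lambda_\lambda(\rho^2\beta)$, which proves Eq. 3.

Shifting the mean of $Z$ to $q/\lambda$ and applying Jensen's inequality gives
$$\Lambda_\lambda(\beta)\ge\beta\,\mathbb E\,u_\lambda(Z+q/\lambda)-\frac{q^2}{2\lambda^2}=\beta(1-2\varepsilon)-\frac{q^2}{2\lambda^2}.$$
This is the upper bound.

Finally, let $z_0=q\sqrt{1-\lambda^2}/\lambda$, so that $u_\lambda(z_0)=1-2\varepsilon$. By monotonicity, and by concavity on $[0,\infty)$, we have $u_\lambda(z)\le1-2\varepsilon+u_\lambda'(z_0)(z_+-z_0)$, where $z_+=\max(z,0)$. Choosing $\beta=z_0/u_\lambda'(z_0)$ gives $R\ge z_0^2-\log\mathbb E\,e^{z_0Z_+}\ge z_0^2/2-\log2$. ∎

### Polynomials that behave like Gaussian variables

We consider sequences of functions indexed by $N$, possibly along a subsequence, and we suppress the index.

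The *atoms* of degree 1 are the functions $\pm x_i$. For $d\ge2$, the atoms of degree $d$ are the degree-$d$ parts of products $g_1g_2$, where $g_1,g_2$ are homogeneous, have norm at most 1, and have positive degrees adding up to $d$. By hypercontractivity, atoms have norm at most $3^{d/2}$.

For $g$ homogeneous of degree $d$, let $\delta(g)$ be its largest inner product with an atom. For $d\ge2$, this is the largest operator norm among the matrices
$$A_j=\big(\hat g(I\cup J)\big)_{|I|=j,\ |J|=d-j},\qquad 1\le j<d,\tag{9}$$
whose entries are zero when $I$ and $J$ intersect. In every degree, the influences satisfy $\sum_{S\ni i}\hat g(S)^2\le\delta(g)^2$.

A homogeneous sequence of fixed degree and bounded norm is *regular* if $\delta(g)\to0$. A *frame* is a finite tuple $z=(z_1,\dots,z_n)$ consisting of distinct coordinates and of asymptotically orthonormal regular sequences that do not involve those coordinates.

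**Lemma 2.** *Let $z$ be a frame. Let $\xi$ be uniform, and let $x,x'$ be conditionally independent cues for $\xi$. Then $(z(\xi),z(x),z(x'))$ converges in law to a triple $(Z,Z',Z'')$ with the following properties.*

* *The components belonging to different members of the frame are independent.*
* *A regular member of degree $d$ gives standard jointly Gaussian variables, with correlation $\rho^d$ between $Z_j$ and each of $Z_j',Z_j''$.*
* *$Z'$ and $Z''$ are conditionally independent given $Z$.*

*Moreover, let $H$ be bounded and almost everywhere continuous for the law of $Z$, and put $\bar H(\cdot)=\mathbb E[H(Z')\mid Z=\cdot\,]$. Then*
$$\|T_\rho[H(z)]-\bar H(z)\|\to0.\tag{10}$$

*Proof.* The coordinates in the frame are exactly independent of its other members, so it suffices to treat the regular ones. Replace the independent triples $(\xi_i,x_i,x_i')$ by Gaussian triples with the same covariance. For multilinear polynomials of bounded degree, bounded norm and vanishing influences, this does not change the limiting joint law. This is the multidimensional invariance principle (Mossel, 2010).

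Each polynomial now lies in a Wiener chaos. For $d\ge2$, the norm of the $j$th contraction of its kernel is a constant multiple of
$$\|A_jA_j^{\mathsf T}\|_{\mathrm F}\le\delta(g)\|A_j\|_{\mathrm F}\to0.$$
By the Nualart–Peccati theorem, vanishing contractions imply a Gaussian limit. By the Peccati–Tudor theorem, chaos elements with Gaussian limits and convergent covariances have a jointly Gaussian limit (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). The three correlations for a member of degree $d$ are $\rho^d,\rho^d,\rho^{2d}$, and different members are asymptotically uncorrelated. This gives the three properties.

The square of the norm in Eq. 10 equals
$$\mathbb E\big[(H(z(x))-\bar H(z(\xi)))\,(H(z(x'))-\bar H(z(\xi)))\big].$$
The function $\bar H$ is bounded and continuous, so this converges to the same expression in $(Z,Z',Z'')$. That expression vanishes by conditional independence. ∎

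**Lemma 3.** *Take finitely many sequences of bounded degree and bounded norm, and let $\tau>0$. Along some subsequence there is a frame $z$ such that each of them is eventually within $\tau$, in norm, of a fixed polynomial in $z$.*

*Proof.* We first allow $z$ to be any finite tuple of coordinates and regular sequences. We show by induction on $d$ that a sequence $p$ of degree at most $d$ has such an approximation $Q(z)$, along a further subsequence of any subsequence, with $Q(z)$ of degree at most $d$ on the cube. The case $d=0$ is clear. The property is preserved by finite linear combinations, so we may take $p$ homogeneous of degree $d$.

Every sequence of atoms has the property. This is immediate for $d=1$. For $d\ge2$, an atom is $g_1g_2$ minus a polynomial of lower degree and bounded norm. Apply the induction hypothesis to these three polynomials. Hypercontractivity makes the errors in $g_1$ and $g_2$ small in $L^4$, so the error in their product is small in $L^2$.

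Let $\mathcal K$ be the convex hull of the atoms. For each positive integer $t$, let $p_t$ be the point of $t\mathcal K$ nearest to $p$, and put $e_t=p-p_t$. Then $\|e_t\|\le\|p\|$. The nearest-point inequality says that $\langle e_t,g-p_t\rangle\le0$ for all $g\in t\mathcal K$. It gives
$$t\,\delta(e_t)\le\langle e_t,p_t\rangle\le\|p\|^2/4,\qquad \|p_{t'}-p_t\|^2\le\|e_t\|^2-\|e_{t'}\|^2\quad(t'>t).\tag{11}$$

Pass to a subsequence on which $\|e_t\|^2$ has a limit $\omega(t)$ for every $t$. The function $\omega$ is nonincreasing. Fix $t$ with $\omega(t)<\inf\omega+\tau^2/9$. Choose $t_N\to\infty$ slowly enough that $\|e_{t_N}\|^2\to\inf\omega$. In the decomposition
$$p=p_t+(p_{t_N}-p_t)+e_{t_N},$$
Eq. 11 shows that the last term is regular and that the middle term eventually has norm below $\tau/3$.

The first term is $t$ times the mean of a random atom. An average of $n$ independent samples has mean squared error at most $3^dt^2/n$. Hence $p_t$ is within $\tau/3$ of $t/n$ times a sum of $n$ atoms, for some $n$ independent of $N$. Approximating those atoms completes the induction.

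It remains to turn $z$ into a frame. Along a subsequence, any two of its coordinates always agree or always differ, and all inner products converge. Discard repeated coordinates. Delete from the regular members all monomials containing one of these coordinates, which changes them by $o(1)$ because their influences vanish. In each degree, choose fixed linear combinations that are asymptotically orthonormal and that span the original members up to $o(1)$. These are still regular. By hypercontractivity, $Q(z)$ changes by $o(1)$. ∎

### Removing the features of low degree

Fix $k$, $L$ and $\beta$. Call a family of functions $(a_y)_{y\in\{\pm1\}^L}$ *$C$-simple* if
$$a_y(\xi)=\mathsf a_y(\sigma_1(\xi),\dots,\sigma_C(\xi)),\qquad|\mathsf a_y|\le2\beta L,\qquad\sum_y\mathsf a_y=0,$$
where each $\sigma_j$ is a coordinate or the sign of a polynomial of degree below $k$.

**Proposition 1.** *Let $\rho<\rho'<1$ and $\eta>0$. Let $\Gamma$ be an applicable bound from Lemma 1, evaluated at $\lambda=(\rho')^k$. There is a constant $C$ such that, for all large $N$, every $F:\{\pm1\}^N\to[-1,1]^L$ has a $C$-simple family with*
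$$\mathbb E_\xi\exp\big(\beta y\cdot T_\rho F(\xi)-a_y(\xi)\big)<e^\Gamma+\eta\qquad\text{for every }y.\tag{12}$$

*Proof.* Otherwise there is a sequence of functions $F$, with $N\to\infty$, whose $j$th member has no such $j$-simple family. We construct families with a fixed $C$ along a subsequence, which is a contradiction.

Put $F'=T_{\rho/\rho'}F$, so that $T_\rho F=T_{\rho'}F'$. Each component of $F'$ takes values in $[-1,1]$ and is within $(\rho/\rho')^d$ of its part of degree at most $d$. Let $\tau>0$. Take $d$ large, apply Lemma 3, and clip the resulting polynomials to $[-1,1]$. This gives a frame $z$ and a continuous $H$ with values in $[-1,1]^L$ such that $\|F'-H(z)\|\le\tau$ along a subsequence. Lemma 2, used with $\rho'$, then gives
$$\limsup\|T_\rho F-\bar H(z)\|\le\tau.\tag{13}$$

Split the frame as $(z^-,z^+)$, where $z^+$ contains the regular members of degree at least $k$. Their limiting correlations are at most $\lambda$. By independence and the semigroup property, for each fixed $z^-$ the function $\bar H(z^-,\cdot)$ equals $U_\lambda G$ for some $G$ with values in $[-1,1]^L$. Define
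$$\ell_y(z^-)=\log\mathbb E\,e^{\beta y\cdot\bar H(z^-,Z^+)},\qquad \tilde a_y=\ell_y-\mathbb E_{y'}\ell_{y'}.$$
Lemma 1 says that $\mathbb E_{y'}\ell_{y'}\le\Gamma$ everywhere. Integrating first over $Z^+$, we get
$$\mathbb E\exp\big(\beta y\cdot\bar H(Z)-\tilde a_y(Z^-)\big)=\mathbb E\exp\big(\mathbb E_{y'}\ell_{y'}(Z^-)\big)\le e^\Gamma.\tag{14}$$

The functions $\tilde a_y$ are continuous, are bounded by $2\beta L$, and sum to zero. Take a finite grid in $z^-$ whose walls have probability zero, and replace these functions on each cell by their values at one point of that cell. A sufficiently wide and fine grid changes them by at most $\tau$ in $L^1$. The cell containing $z^-(\xi)$ is determined by finitely many coordinates and signs of polynomials of degree below $k$. The resulting family is therefore $C$-simple with $C$ fixed.

All exponents lie in $[-3\beta L,3\beta L]$. By Eqs. 13 and 14 and convergence in law, the left side of Eq. 12 is at most $e^\Gamma+O_{\beta,L}(\tau)+o(1)$. Choosing $\tau$ small finishes the proof. ∎

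### Proof of the lower bounds

*Theorems 1(a) and 2.* We first show that simple families cannot fit the targets:
$$\mathbb E\sup_{a\ C\text{-simple}}\ \sum_\mu a_{y^\mu}(\xi^\mu)=o(P).\tag{15}$$
Condition on the patterns. Polynomials of degree below $k$ form a space of dimension $D=o(P)$, so by Sauer's lemma they produce at most $(eP/D)^D=e^{o(P)}$ sign vectors on the patterns. Coordinates produce at most $N=e^{o(P)}$. The tuple $(\sigma_1,\dots,\sigma_C)$ thus has $e^{o(P)}$ possible restrictions to the patterns.

For each restriction, the sum is linear in the table $\mathsf a$, which ranges over a fixed polytope. Only its vertices matter. Each vertex gives a sum of $P$ independent, bounded, centered terms. Hoeffding's inequality and a union bound prove Eq. 15.

Now assign to each $F$ a family $a^F$ from Proposition 1. Since Eq. 12 is an open condition on $F$, the assignment can be made measurable. Put
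$$X=\sum_\mu\big[\beta y^\mu\cdot T_\rho F(\xi^\mu)-a^F_{y^\mu}(\xi^\mu)\big].$$
If $F$ were independent of the task, Eq. 12 would give $\mathbb E\,e^X\le(e^\Gamma+\eta)^P$. The relative entropy of the true joint law from this independent law is $B$. The variational formula for relative entropy therefore gives
$$\mathbb EX\le B+P\log(e^\Gamma+\eta).$$
By Eq. 15, $\mathbb EX\ge\beta LP(1-2\varepsilon)-o(P)$. Hence
$$\liminf B/P\ge\beta L(1-2\varepsilon)-\log(e^\Gamma+\eta).$$

Both bounds of Lemma 1 are continuous in $\lambda$. Let $\eta\to0$ and $\rho'\to\rho$, and then maximize over $\beta$. The bound for $L=1$ gives Theorem 1(a). The general bound, together with Eq. 8, gives Theorem 2. ∎

*Theorem 3.* Normalize $\|w\|=1$. Let $W=w+\gamma M^{-1/2}G$, with $G$ an independent standard Gaussian vector, and define
$$F(x)=\mathbb E_\zeta\operatorname{sign}\Big(W\cdot\phi(x)+\gamma\sqrt{1-\|\phi(x)\|^2/M}\;\zeta\Big).$$
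For each $x$, the two noise terms have total variance $\gamma^2$. This memory therefore has the same error as Eq. 4.

The layer $\phi$ is independent of the task, and $F$ is determined by $\phi$ and $W$. Thus $B$ is at most the conditional mutual information between $w$ and $W$ given $\phi$. The capacity of the Gaussian channel bounds this by $\frac M2\log(1+\gamma^{-2})$. Theorem 1(a) completes the proof. ∎

### A memory that attains the bound

*Proof of Theorem 1(b).* Put $\lambda=\rho^k$, $R=R(\lambda,\varepsilon)$ and $n=\binom Nk$. Let $g=n^{-1/2}\sum_{|S|=k}\pm\chi_S$, with independent uniform signs.

We claim that $\delta(g)\le N^{-1/8}$ with probability $1-o(1)$. This is clear for $k=1$. For $k\ge2$, expand $\mathbb E\operatorname{tr}(A_jA_j^{\mathsf T})^2$ for a matrix in Eq. 9. A quadruple $(I,I',J,J')$ contributes $n^{-2}$ only if the sets $I\cup J$, $I'\cup J$, $I'\cup J'$ and $I\cup J'$ have size $k$ and coincide in pairs. This forces $I=I'$, or $J=J'$, or $I\cup J=I'\cup J'$, which leaves $O(N^{2k-1})$ quadruples. Hence $\mathbb E\,\delta(g)^4=O(1/N)$, and the claim follows.

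For any fixed $g'$ of the same form, Hoeffding's inequality gives
$$\Pr\big(|\langle g,g'\rangle|>(P/n)^{1/4}\big)\le2e^{-\sqrt{Pn}/2}.$$
Since $\sqrt{Pn}\gg P$, we can choose, one at a time, a set $\mathcal G$ of $\lceil e^{PR}\rceil$ such polynomials with $\delta\le N^{-1/8}$ and with pairwise inner products uniformly $o(1)$. The memory stores the $g\in\mathcal G$ that maximizes $m(\operatorname{sign}g)$, and it responds with $\operatorname{sign}g(x)$. Call the maximum $m^*$.

For a uniform pair $(\xi,y)$, put $X_g=y\,T_\rho(\operatorname{sign}g)(\xi)$. Any sequence of pairs of distinct members of $\mathcal G$ is a frame. By Lemma 2 and the oddness of $u_\lambda$, the pair $(X_g,X_{g'})$ converges in law to two independent copies of $u_\lambda(Z)$. The convergence is uniform over pairs, because the sequence was arbitrary. These variables are bounded, so their moment generating functions converge too.

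Let $E_g$ be the event $m(\operatorname{sign}g)\ge1-2\varepsilon$. The supremum in Eq. 1 is attained at the $\beta>0$ with $\Lambda_\lambda'(\beta)=1-2\varepsilon$. The Gärtner–Ellis theorem, and Chernoff's bound at this $\beta$, give uniformly
$$\Pr(E_g)=e^{-PR+o(P)},\qquad\Pr(E_g\cap E_{g'})\le e^{-2PR+o(P)}\quad(g\ne g').$$
The second moment inequality now gives $\Pr(m^*\ge1-2\varepsilon)\ge e^{-o(P)}$.

Changing one pattern and its target changes $m^*$ by at most $2/P$. By McDiarmid's inequality, $\Pr(m^*\ge\mathbb Em^*+t)\le e^{-Pt^2/2}$. The two estimates force $\mathbb Em^*\ge1-2\varepsilon-o(1)$. ∎

### The error of the randomly connected network

*Proof of Theorem 4.* Let $\psi_i$ be the part of $\phi_i$ of degree at least $k$. Then $\Pi\phi=\Pi\psi$, and hypercontractivity gives $\|\psi_i\|_4\le1+3^{(k-1)/2}$. Let $\Sigma$ be the matrix with entries $\langle\psi_i,\psi_j\rangle$, and put $K(t)=\sum_{j\ge0}b_j^2t^j$.

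**The spectrum of one RCN.** In probability, $\|J_i\|^2/N\to1$ and $\max_l|J_{il}|/\sqrt N\to0$. The two-dimensional central limit theorem then gives $\sum_St^{|S|}\hat\phi_i(S)^2\to K(t)$ for $0\le t<1$. Both sides are generating functions of probability distributions. Hence $\sum_{|S|=j}\hat\phi_i(S)^2\to b_j^2$ for each $j$, and $\Sigma_{ii}\to v$, in probability.

Averaging over $J_i$ gives $\mathbb E\,\phi_i(x)\phi_i(x')=K(x\cdot x'/N)$. It follows that different Fourier coefficients have zero expected product, and that
$$\kappa_S:=\mathbb E\,\hat\phi_i(S)^2=\sum_{j\ge|S|}b_j^2\,\mathbb E_x[\chi_S(x)\,\bar x^{\,j}],\qquad\bar x=N^{-1}\textstyle\sum_lx_l.$$
For $k\le|S|\le2k$, symmetry gives $\kappa_S\le1/\binom N{|S|}$. For $|S|>2k$, the formula gives $\kappa_S\le\mathbb E\,\bar x^{\,2k}$. Both bounds are $O(N^{-k})$. Since $\sum_S\kappa_S=1$, for $i\ne j$ we have
$$\mathbb E\,\Sigma_{ij}^2=\sum_{|S|\ge k}\kappa_S^2=O(N^{-k}).\tag{16}$$

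Because $M=o(N^k)$, this yields $\mathbb E\|\Sigma-vI\|_{\mathrm F}^2=o(M)$. The projector $\Pi'=I-\Pi$ has rank at most $D=o(M)$, so
$$\mathbb E\operatorname{tr}(\Pi'\Sigma)=o(M),\qquad\mathbb E\|\Pi'\Sigma\Pi'\|_{\mathrm F}^2=o(M).\tag{17}$$

Let $x$ be a cue for $\xi^1$. The signed current to the readout is
$$y^1w\cdot\phi(x)=\psi(\xi^1)^{\mathsf T}\Pi\psi(x)+\sum_{\mu\ge2}y^1y^\mu\,\psi(\xi^\mu)^{\mathsf T}\Pi\psi(x).$$
By Eq. 17, replacing $\Pi$ by $I$ changes the first term by $o(M)$ in $L^1$ and the sum by $o(\sqrt{PM})$ in $L^2$. We make this replacement.

**The signal.** Given $\xi^1$ and $x$, the first term is a sum of $M$ independent, identically distributed variables. Their second moments are bounded on average, and their mean is
$$K(\xi^1\cdot x/N)-\sum_{|S|<k}\kappa_S\,\chi_S(\xi^1)\chi_S(x).$$
The average of $\chi_S(\xi^1)\chi_S(x)$ over $|S|=j$ is $(\xi^1\cdot x/N)^j+O(1/N)$, which tends to $\rho^j$. Therefore $\psi(\xi^1)\cdot\psi(x)/M\to c(\rho)$ in probability. The same argument with identical inputs gives $\|\psi(x)\|^2/M\to v$.

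**The interference.** Given the random connections and $x$, the variables $Y_\mu=y^1y^\mu\,\psi(\xi^\mu)\cdot\psi(x)/\sqrt M$, for $\mu\ge2$, are independent, identically distributed and symmetric. Their variance is $\psi(x)^{\mathsf T}\Sigma\psi(x)/M$. It tends to $v^2$, because
$$\mathbb E\,|\psi(x)^{\mathsf T}(\Sigma-vI)\psi(x)|\le\mathbb E\big[\|\Sigma-vI\|_{\mathrm F}\|\Sigma\|_{\mathrm F}\big]=o(M).$$

To check Lindeberg's condition, condition instead on the task and the cue. By Eq. 16, the conditional mean of $Y_\mu$ has second moment $O(M/N^k)=o(1)$. The centered remainder is a normalized sum of independent terms and has bounded fourth moment. Thus $Y_\mu^2$ is uniformly integrable, and Lindeberg's condition holds in probability. The interference divided by $\sqrt{PM}$ converges in law to a centered normal of variance $v^2$.

**The readout noise.** Given the connections, $\|w\|^2$ has mean $P\operatorname{tr}(\Pi\Sigma)$ and variance $O(PM^2+P^2\|\Sigma\|_{\mathrm F}^2)$. Hence $\|w\|^2/(PM)\to v$ in probability.

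The total signed current in Eq. 4, divided by $\sqrt{PM}$, therefore converges to a normal variable with mean $c(\rho)\sqrt\alpha$ and variance $v^2+\gamma^2v$. The limiting error is the probability that this variable is negative. ∎
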